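\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\un}{{\mathbf 1}}

\begin{document}

\title{A note on exact minimax constants and random sandwiching for sample boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Girard and Jacob~\cite{GJ08} pass from a Poisson process to a sample by random sandwiching, which requires an estimator that cannot decrease when points are added. We determine the exact asymptotic minimax risk of such estimators, for uniform points below a frontier in a H\"older ball of order $\alpha$ and for the supremum norm on an interior interval. The sample size either ranges from $n$ to $n+m$, with $m=o(n)$, or is Poisson. The case $m=0$ gives the minimax constant for unrestricted estimators, as the value of an extremal problem, for every $\alpha>0$. When $m/\log n\to\infty$, or when the size is Poisson, monotonicity costs nothing if $\alpha\le 3/2$, a constant factor larger than one if $7/4\le\alpha\le2$, and an unbounded factor if $\alpha>2$.
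\end{abstract}

\section{Introduction and main results}

We work in the model of Geffroy~\cite{G64}. Independent points $Z_1,Z_2,\dots$ are drawn uniformly from
\[
D_f=\{(x,y):\ 0\le x\le1,\ 0\le y\le f(x)\},
\]
and $f$ is to be estimated from $\Sigma_j=\{Z_1,\dots,Z_j\}$. Write $\alpha=\ell+\beta$, with $\ell\ge0$ an integer and $0<\beta\le1$, and put
\[
[\psi]=\sup_{u\ne v}\frac{|\psi^{(\ell)}(u)-\psi^{(\ell)}(v)|}{|u-v|^\beta},\qquad
\FF=\{f:[0,1]\to[a,b],\ [f]\le L\},
\]
where $0<a<b$ and $L>0$. We denote by $\|\cdot\|$ the supremum norm on a fixed compact interval $J\subset\,]0,1[$ of positive length. An estimator $T$ associates a function on $J$ with each finite subset of $[0,1]\times[0,b]$, the losses being universally measurable. It is \emph{increasing} if $S\subseteq S'$ implies $T(S)\le T(S')$.

The kernel estimator of~\cite{GJ04,GJ08} is a nonnegative combination of cell maxima, so it is increasing. In~\cite{GJ08}, Lemma~1, this property is used to enclose its value on $\Sigma_n$ between its values on two Poisson processes of mean sizes $n(1\pm\gamma_n)$. A pointwise limit theorem is then transferred to the sample, for $\alpha\le1$. The method is available for any increasing estimator which remains accurate across the sandwich. To measure how much it can achieve, we introduce
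\[
R_{n,m}=\inf_{T}\ \max_{n\le j\le n+m}\ \sup_{f\in\FF}\EE_f\|T(\Sigma_j)-f\|,\qquad
R_n^{P}=\inf_{T}\ \sup_{f\in\FF}\EE_f\|T(\Sigma_N)-f\|,
\]
where $T$ runs over all increasing estimators, and $N$ is Poisson with mean $n$ and independent of the $Z_i$. Note that $R_{n,0}$ is the ordinary minimax risk. Indeed, any estimator defined on sets of $n$ points can be truncated to $[a,b]$, and then set equal to $a$ on smaller sets and to $b$ on larger ones.

The unrestricted rate $(\log n/n)^{\alpha/(\alpha+1)}$ is classical, see~\cite{KT}. Later work on related models deals with adaptation~\cite{JMR} and with linear functionals~\cite{RS}. The closest result to ours is that of Korostelev, Simar and Tsybakov~\cite{KST}, who found the exact constant in Hausdorff distance when the frontier itself is a monotone function. The case $\alpha\le1$, $m=0$ below is of the same nature as theirs. For Gaussian noise, exact constants in supremum norm are due to Korostelev~\cite{K93} and Donoho~\cite{D94}, and we follow the latter in expressing them through extremal problems. We know of no earlier exact constant in supremum norm for frontiers with $\alpha>1$, nor for the class of increasing estimators.

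For functions $\psi$ on $\RR$, with positive and negative parts $\psi_\pm$, let
\begin{align*}
\omega(t)&=\sup\Big\{\psi(0):\ [\psi]\le1,\ \int\psi_+\le1,\ \int\psi_-\le t\Big\},&&1\le t\le\infty,\\
\kappa&=\sup\Big\{\tfrac12\psi''(0):\ [\psi]\le1,\ \psi\ge0,\ \psi(0)=0,\ \int\psi\le1\Big\},&&\alpha>2.
\end{align*}
Let $I(t,\mu)=t-\mu+\mu\log(\mu/t)$, with $I(t,0)=t$. We write $t_\mu$ for the root of $I(t,\mu)=1$ in $]\mu,\infty[$, so that $t_0=1$, and we set $t_\infty=\infty$. Finally, put
\[
\varepsilon_n=L\Big(\frac{b\log n}{2L(\alpha+1)n}\Big)^{\frac{\alpha}{\alpha+1}},\qquad
e_{n,m}=L\Big(\frac{bm}{2Ln}\Big)^{\frac{\alpha}{\alpha+1}}\Big(\frac{3\sqrt\kappa\,\Lambda_{n,m}}{4m}\Big)^{\frac23},
\]
where $\Lambda_{n,m}=\frac13\log m+\frac1{\alpha+1}\log(n/m)$. Up to subsequences, every sequence of nonnegative integers $m=m_n=o(n)$ falls under one of the following conditions:
\begin{itemize}
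\item[(A)] $m=o(n)$ and $(\alpha+1)m/\log n\to\mu\in[0,\infty]$, with $\mu<\infty$ if $\alpha>2$;
\item[(B)] $m=o(n)$, $m/\log n\to\infty$ and $\alpha>2$.
\end{itemize}

\begin{Theo}\label{th1}
Under (A), $R_{n,m}\sim\omega(t_\mu)\,\varepsilon_n$. Under (B), $R_{n,m}\sim e_{n,m}$. The constants involved are positive and finite. In particular, for every $\alpha>0$, the unrestricted minimax risk is equivalent to $\omega(1)\,\varepsilon_n$.
\end{Theo}

In the Poisson model, the fluctuations of $N$ act as a sandwich of random width. Let $\Phi$ be the standard normal distribution function and, for $\alpha>2$,
\[
\theta=\frac{\alpha-2}{3(\alpha+1)},\qquad
\Gamma=2\int_0^{1/2}\big(\Phi^{-1}(u+\tfrac12)-\Phi^{-1}(u)\big)^\theta\,du .
\]

\begin{Theo}\label{th2}
If $\alpha\le2$, then $R_n^P\sim\omega(\infty)\,\varepsilon_n$. If $\alpha>2$, then $R_n^P\sim\Gamma\,e_{n,\sqrt n}$, which is of order $n^{-(5\alpha+2)/(6\alpha+6)}(\log n)^{2/3}$.
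\end{Theo}

For $\alpha\le2$ the rate is thus unaffected, and the cost of a wide sandwich is the factor $\omega(\infty)/\omega(1)$. It equals one well beyond the range of~\cite{GJ08}, but exceeds one before the rate deteriorates.

\begin{Theo}\label{th3}
Let $c_\alpha=1$ if $\alpha\le1$ and $c_\alpha=2^{\alpha-2}/\alpha$ if $1<\alpha\le2$. For $0<\alpha\le2$,
\[
\omega(\infty)=\Big(\frac{\alpha+1}{2\alpha}\Big)^{\frac{\alpha}{\alpha+1}}c_\alpha^{\frac1{\alpha+1}} .
\]
Moreover, $\omega(1)=\omega(\infty)$ if $\alpha\le3/2$, and $\omega(1)<\omega(\infty)$ if $7/4\le\alpha\le2$.
\end{Theo}

These values refer to the seminorm chosen above, and we do not decide whether $\omega(1)=\omega(\infty)$ for $3/2<\alpha<7/4$. The optimal estimators depend on $\FF$. The lower bounds concern increasing estimators, and do not restrict de-Poissonization by other means.

\section{Proofs}

All the bounds come from one question: how far can $g$ lie below $f$ at some point, if a plausible sample from $D_g$ is obtained by adding $m$ points to a plausible sample from $D_f$? The first sample must then leave $D_f\smallsetminus D_g$ empty, and the second can have at most $m$ points in $D_g\smallsetminus D_f$.

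We first reduce the extremal problems to finitely many shapes. Let $\XX_k$ be the finite set of functions with values in $[0,k]\cap2^{-k}\ZZ$ which vanish off $[-k,k[$ and are constant on each $[i2^{-k},(i+1)2^{-k}[$. For $\psi$ defined on $[-k,k]$, put
\[
A_k(\psi)=\max\Big\{\int\chi:\ \chi\in\XX_k,\ \chi\le\psi_+\mbox{ on }[-k,k]\Big\}.
\]
Define $\omega(\lambda,t)$ like $\omega(t)$, with the constraint $\int\psi_+\le\lambda$. Call $t\in[1,\infty]$ \emph{admissible} if $t<\infty$ or $\alpha\le2$.

\begin{Lemma}\label{lemfini}
(i) Let $1\le\lambda<\infty$ and let $t$ be admissible. Then $\omega(\lambda,t)$ is positive, finite and attained. For $s>\omega(\lambda,t)$, there exists $k$ such that every $\psi$ on $[-k,k]$ with
\begin{equation}\label{eqhaut}
[\psi]\le1,\qquad\max_{[-1,1]}\psi\ge s
\end{equation}
satisfies $A_k(\psi)>\lambda$ or $A_k(-\psi)>t$.

(ii) Let $\alpha>2$ and $\kappa'>\kappa$. There exists $k$ such that, for $0<s\le1/k$, every $\psi$ on $[-k,k]$ with~(\ref{eqhaut}) satisfies one of the following: either $A_k(-\psi)>1$, or $\psi_+$ dominates some cap $u\mapsto(s-\kappa'(u-v)^2)_+$ supported in $[-k,k]$.
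\end{Lemma}

\begin{proof}
Consider functions $\psi_k$ on $[-k,k]$ with $[\psi_k]\le1$, and points $u_k\in[-1,1]$ with $\psi_k(u_k)\ge0$. Let $a_k=\max_{i\le\ell}|\psi_k^{(i)}(0)|$. By Taylor's formula and Ascoli's theorem, there is a subsequence along which $u_k\to u_*$ and one of two cases occurs.

In the first case, $\psi_k$ and its first $\ell$ derivatives converge locally uniformly. The limit $\psi$ satisfies $[\psi]\le1$ and, by lower Riemann sums, $\int\psi_\pm\le\liminf A_k(\pm\psi_k)$. In the second case, $a_k\to\infty$ and $\psi_k/a_k$ converges locally uniformly to a polynomial $P\ne0$ of degree at most $\ell$, with $P(u_*)\ge0$. Then $A_k(\pm\psi_k)\to\infty$ if $\pm P$ is positive somewhere.

(i) Suppose that $A_k(\psi_k)\le\lambda$ and $A_k(-\psi_k)\le t$. In the second case we would have $P\le0=P(u_*)$, hence $\ell\ge2$, $t<\infty$ and $A_k(-\psi_k)\to\infty$, which is impossible. So the first case occurs, with $\int\psi_+\le\lambda$ and $\int\psi_-\le t$. Applied to a maximizing sequence, this shows that $\omega(\lambda,t)$ is finite and attained; it is clearly positive. Applied to a sequence of counterexamples, it gives $\psi(u_*)\ge s>\omega(\lambda,t)$, a contradiction after translation.

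(ii) Take counterexamples with $0<s_k\le1/k$ and $\psi_k(u_k)\ge s_k$. The limit, $\psi$ or $P$, is nowhere positive, since otherwise a cap would fit for large $k$. As $A_k(-\psi_k)\le1$, the second case is excluded. Hence $\psi\le0$, $\psi(u_*)=\psi'(u_*)=0$ and $\int\psi_-\le1$, so that $\psi''(u_*)\ge-2\kappa$. For large $k$, $\psi_k''\ge-2\kappa'$ on a fixed neighbourhood of $u_*$, and there
\[
\psi_k(u)\ge s_k+\psi_k'(u_k)(u-u_k)-\kappa'(u-u_k)^2\ge s_k-\kappa'(u-v_k)^2,
\]
with $v_k=u_k+\psi_k'(u_k)/(2\kappa')\to u_*$. The support of this cap shrinks to $u_*$, a contradiction.
\end{proof}

For the lower bounds, nearly extremal functions are needed with compact support.

\begin{Lemma}\label{lemsupport}
Let $0<w<1$.

(i) If $t$ is admissible, there is a compactly supported $\psi$ with $[\psi]<1$, $\int\psi_+<1$, $\int\psi_-<t$ and $\psi(0)>w\,\omega(t)$.

(ii) If $\alpha>2$, then $0<\kappa<\infty$, and there is a compactly supported $\psi\ge0$ with $[\psi]<1$, $\int\psi<1$, $\psi(0)=0$ and $\psi''(0)>2w\kappa$.
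\end{Lemma}

\begin{proof}
Let $\psi$ be integrable with $[\psi]\le1$. On $[u,u+1]$ it differs by at most $1$ from its Taylor polynomial at $u$. By equivalence of norms on polynomials, $\psi,\dots,\psi^{(\ell)}$ are bounded by $C(1+\int|\psi|)$, where $C$ depends only on $\ell$. This gives $\kappa<\infty$, while $\kappa>0$ is clear.

Let $\zeta$ be smooth and compactly supported, with $0\le\zeta\le1$ and $\zeta=1$ near $0$, and put $\zeta_R=\zeta(\cdot/R)$. By Leibniz's formula, $(\zeta_R\psi)^{(\ell)}=\zeta_R\psi^{(\ell)}+E_R$, where $\zeta_R$ and $E_R$ are uniformly bounded and have Lipschitz constants $O(1/R)$. Their $\beta$-H\"older constants are therefore $O(R^{-\beta})$, and
\begin{equation}\label{eqcut}
[\zeta_R\psi]\le1+O(R^{-\beta}).
\end{equation}
Starting from a nearly extremal $\psi$, the function $(1-\delta)\zeta_R\psi$, with $\delta$ small and then $R$ large, proves (ii), and (i) for $t<\infty$.

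If $t=\infty$ and $\ell=0$, first replace $\psi$ by $\psi_+$. If $t=\infty$ and $\ell=1$, first subtract a small positive constant, so that the component of $\{\psi>0\}$ containing $0$ is bounded. Outside this component, replace $\psi$ by its tangents at the endpoints. Neither $[\psi]$ nor $\int\psi_+$ increases, and $\psi'$ is now bounded. Then $E_R=R^{-1}\zeta'(\cdot/R)\psi$ obeys the same bounds as before, and (\ref{eqcut}) still holds.
\end{proof}

The next lemma nests two samples drawn below different frontiers. Each is conditioned on an event which may be rare, but the place where it occurs is random. The usual second moment argument for mixtures (see~\cite{IS}) shows that this hardly changes either law.

\begin{Lemma}\label{lemcouple}
Let $J_1,\dots,J_M$ be disjoint subintervals of $J$, and let $\phi_{i,v}$, $0\le v\le V$, vanish off $J_i$. Assume that $f_\sigma=f_0+\sum_i\phi_{i,\sigma_i}$ belongs to $\FF$ for all $\sigma\in\{0,\dots,V\}^M$. For $v\ge1$, assume that $d_{i,v}=\phi_{i,0}-\phi_{i,v}$ satisfies
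\[
\max d_{i,v}\ge\Delta>0,\qquad\int(d_{i,v})_\pm\le q_\pm\min_\sigma\int f_\sigma,
\]
with $q_\pm<1$, and that the sets $\{d_{i,v}>0\}$ are disjoint. Let the $\sigma_i$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,V\}$. Then the Bayes risks $B_j=\EE\|T(\Sigma_j)-f_\sigma\|$ of an increasing estimator satisfy, for $j'\ge j+m$,
\[
B_j+B_{j'}\ge\Delta\left(1-\sqrt{\frac1M+\frac2{MVp}}-\sqrt{\frac2{Mp'}}\right),
\]
where $p=(1-q_+)^j$ and $p'=\PP({\rm Bin}(j',q_-)\le m)$.
\end{Lemma}

\begin{proof}
Draw $\sigma$ and, independently, a uniform pair $(i,v)$ with $v\ge1$. Let $f$ and $g$ be the frontiers obtained by resetting $\sigma_i$ to $0$ and to $v$. Let $S'$ be a $j'$-sample from $D_g$, conditioned to have at most $m$ points outside $D_f$, and let $S$ consist of its first $j$ points in $D_f$. These are independent and uniform on $D_f\cap D_g$. In other words, $S$ is a $j$-sample from $D_f$ conditioned to avoid $D_f\smallsetminus D_g$. Since $T(S)\le T(S')$ and $\max_J(f-g)\ge\Delta$,
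\begin{equation}\label{eqsomme}
\min(\|T(S)-f\|,\Delta)+\min(\|T(S')-g\|,\Delta)\ge\Delta .
\end{equation}

Identify each frontier with its index. The laws of $(f,S)$ and $(g,S')$ have, with respect to those of $(\sigma,\Sigma_j)$ and $(\sigma,\Sigma_{j'})$, the densities
\[
W=\frac1{MV}\sum_{i,v}\frac{2\,\un_{\{\sigma_i=0\}}\un_{E_{i,v}}}{\PP(E_{i,v}\mid\sigma)},\qquad
W'=\frac1M\sum_i\frac{2\,\un_{\{\sigma_i\ne0\}}\un_{E_i'}}{\PP(E_i'\mid\sigma)} .
\]
Here $E_{i,v}$ means that no point over $J_i$ lies above $f_0+\phi_{i,v}$, and $E'_i$ that at most $m$ points over $J_i$ lie above $f_0+\phi_{i,0}$. In the nonzero terms, the denominators are at least $p$ and $p'$ respectively.

Given $\sigma$, two distinct events of the same sum bound from above the counts in two disjoint regions. They are negatively correlated, because given the first count, the second is binomial and stochastically decreasing in the first. Thus the product of two summands of $W$ has mean at most $1$ if their indices $i$ differ, at most $2$ if only their indices $v$ differ, and at most $2/p$ on the diagonal. Hence ${\rm Var}\,W\le1/M+2/(MVp)$, and likewise ${\rm Var}\,W'\le2/(Mp')$. Taking expectations in~(\ref{eqsomme}) gives
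\[
\Delta\le B_j+B_{j'}+\Delta\,\EE|W-1|+\Delta\,\EE|W'-1| ,
\]
and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

Conversely, nested samples are the only obstruction. The construction is an ordered version of McShane's extension formula~\cite{McS}.

\begin{Lemma}\label{lemext}
Let $\rho(S,f)\ge0$ be a finite Borel function such that
\begin{equation}\label{eqrho}
\max_J(f-g)\le\rho(S,f)+\rho(S',g)\quad\mbox{for all }S\subseteq S'\mbox{ and }f,g\in\FF .
\end{equation}
Then there is an increasing estimator with $\|T(S)-f\|\le\rho(S,f)$ for all $S$ and $f\in\FF$.
\end{Lemma}

\begin{proof}
Put $T(S)(x)=\inf\{g(x)+\rho(S',g):\ S'\supseteq S,\ g\in\FF\}$. This is increasing in $S$. The choice $(S',g)=(S,f)$ gives $T(S)\le f+\rho(S,f)$, and (\ref{eqrho}) gives $T(S)\ge f-\rho(S,f)$. Since $\FF$ is compact for uniform convergence, $T(S)$ is continuous. The sets $\{S:T(S)(x)<y\}$ are projections of Borel sets, hence universally measurable.
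\end{proof}

The last lemma produces the constant $\Gamma$. Pairing the quantiles of orders $u$ and $u+1/2$ is known to be optimal for repulsive transport costs on the line~\cite{CDD}; we need the corresponding dual function.

\begin{Lemma}\label{lemdual}
Let $\alpha>2$. There is a Lipschitz function $H\ge0$ on $\RR$ with $\int H\,d\Phi=\Gamma$ and $H(z)+H(z')\ge2|z-z'|^\theta$ for all $z,z'$.
\end{Lemma}

\begin{proof}
The map $\iota(y)=\Phi^{-1}(3/2-\Phi(y))$ is a decreasing involution of $]0,\infty[$. It preserves the half-normal law and fixes $y_0=\Phi^{-1}(3/4)$. Let $H$ be even and continuous, with
\[
H(y_0)=(2y_0)^\theta,\qquad H'(y)=2\theta\,(y+\iota(y))^{\theta-1}\quad(y>0).
\]
It is Lipschitz because $y+\iota(y)\ge y_0$. Put $F(y,y')=H(y)+H(y')-2(y+y')^\theta$. Both partial derivatives of $F$ vanish on the curve $y=\iota(y')$, so $F=F(y_0,y_0)=0$ there. Since $0<\theta<1$, $\partial F/\partial y$ has the sign of $y-\iota(y')$. Hence $F\ge0$, which gives $H(z)+H(z')\ge2(|z|+|z'|)^\theta$ and $H\ge0$. Finally, if $Y$ is half-normal, $\EE H(Y)=\frac12\EE\big(H(Y)+H(\iota(Y))\big)=\EE(Y+\iota(Y))^\theta=\Gamma$.
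\end{proof}

We now treat the two regimes in a common notation:
\[
\begin{array}{llll}
\mbox{under (A),}&\Lambda=(\log n)/(\alpha+1),&\nu=\Lambda,&s_n=\omega(t_\mu);\\[1mm]
\mbox{under (B),}&\Lambda=\Lambda_{n,m},&\nu=m,&s_n=\big(3\sqrt\kappa\,\Lambda/(4m)\big)^{2/3}\to0 .
\end{array}
\]
Put $h=(b\nu/(2Ln))^{1/(\alpha+1)}$ and $r_n=Lh^\alpha s_n$. Theorem~\ref{th1} states that $R_{n,m}\sim r_n$. In both regimes,
\begin{equation}\label{eqentropie}
h\to0,\qquad nr_n\to\infty,\qquad\frac{\log n}{\alpha+1}\le\Lambda\le\log n,\qquad\log\frac1{h\sqrt{s_n}}\sim\Lambda .
\end{equation}
Under (B), $s_n$ is chosen so that, for $w,\kappa'>0$,
\begin{equation}\label{eqcap}
m\int(ws_n-\kappa'u^2)_+\,du=w^{3/2}(\kappa/\kappa')^{1/2}\Lambda .
\end{equation}
The lower bound is stated for several widths at once, as the Poisson case requires.

\begin{Prop}\label{propinf}
Let $0<w<1$, and consider finitely many sequences $m$, each satisfying (A) or (B). There are priors on $\FF$ such that, for each of these sequences, for all increasing estimators $T_n$ and for all integers $j\sim n$, $j'\sim n$ with $j'\ge j+m$, the Bayes risks satisfy
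\[
\liminf_{n\to\infty}\frac{B_j+B_{j'}}{2r_n}\ge w .
\]
\end{Prop}

\begin{proof}
The frontiers will be sums of a constant and of bumps $\phi$ with $[\phi]\le L$. A bump supported in an interval of length $\delta$ satisfies $|\phi^{(\ell)}|\le L\delta^\beta$. We place it in a cell of its own, with margins $2^{1/\beta}\delta$ on both sides. Any sum of bumps in disjoint cells then has seminorm at most $L$. The heights of the bumps tend to $0$, so the constant can be chosen to make all the frontiers belong to $\FF$ and converge uniformly to $b$.

Give each sequence $m$ its own fixed subinterval of $J$, filled with $M\asymp1/h$ cells of centres $x_i$. The states of all cells are independent and distributed as in Lemma~\ref{lemcouple}. For a given sequence we apply that lemma conditionally on the other subintervals, whose bumps are included in $f_0$. It suffices to choose the bumps so that $\Delta\ge2wr_n$, $MVp\to\infty$ and $Mp'\to\infty$. Below, $u=(x-x_i)/h$.

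Under (A), take $\psi$ from Lemma~\ref{lemsupport}(i) with $t=t_\mu$. Let $V=1$ and
\[
\phi_{i,0}(x)=-\phi_{i,1}(x)=Lh^\alpha\psi(u).
\]
We can take $\Delta=2wr_n$ and $q_\pm=(1+o(1))(\Lambda/n)\int\psi_\pm$. Since $\log M\sim\Lambda$ and $\int\psi_+<1$, we have $Mp\to\infty$. Put $t'=\int\psi_-$. If $t'=0$ or $t'<\mu$, then $p'\to1$. Otherwise $\mu\le t'<t_\mu$ and $m=O(\log n)$, and Stirling's formula gives
\[
p'\ge\PP({\rm Bin}(j',q_-)=m)=\exp\big(-(I(t',\mu)+o(1))\Lambda\big),
\]
with $I(t',\mu)<1$. In all cases $Mp'\to\infty$.

Under (B), take $\psi$ from Lemma~\ref{lemsupport}(ii), and put $s=ws_n$, $\kappa'=w\kappa$. Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to $1$ near $0$, and supported in a bounded interval on which $\psi''\ge2\kappa'$. Set
\[
\psi_v(u)=\psi(u)-\zeta(u)\big(\psi(v)+\psi'(v)(u-v)+s\big).
\]
Since $\psi(0)=\psi'(0)=0$ and $s\to0$, there exists $\eta>0$ such that, for $|v|\le\eta$ and large $n$,
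\[
\zeta(v)=1,\qquad[2\psi_v-\psi]\le1,\qquad\int(\psi_v)_+\le1-\eta .
\]
Then $\psi_v(v)=-s$ and, by Taylor's formula,
\[
\psi_v(u)\ge(1-\zeta(u))\psi(u)+\zeta(u)\big(\kappa'(u-v)^2-s\big)\ge-\big(s-\kappa'(u-v)^2\big)_+ .
\]
Let state $0$ be the bump $-Lh^\alpha\psi(u)$. Let the other states be the bumps $Lh^\alpha(2\psi_v-\psi)(u)$, where $v$ runs over a grid of mesh $2\sqrt{s/\kappa'}$ in $[-\eta,\eta]$, so that $V\asymp s^{-1/2}$. The differences are $-2Lh^\alpha\psi_v(u)$. They are positive on disjoint sets and reach $\Delta=2wr_n$. By~(\ref{eqcap}), we can take $nq_+\sim w\Lambda$ and $nq_-\sim(1-\eta)m$. As $\log(MV)\sim\Lambda$ by~(\ref{eqentropie}), we get $MVp\to\infty$. Markov's inequality gives $p'\ge\eta/2$ for large $n$, whence $Mp'\to\infty$.
\end{proof}

The second proposition says what is meant by a plausible sample, and provides the matching upper bound.

\begin{Prop}\label{propsup}
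Assume (A) or (B), and let $w>1$. There are constants $c,C>0$ and families $\TT_f\subseteq\TT_f^*$ of finite sets, defined by Borel conditions on $(S,f)$, such that for large $n$ and all $f,g\in\FF$:

(i) $\PP_f(\Sigma_j\notin\TT_f)\le n^{-c}$ and $\PP_f(\Sigma_j\notin\TT_f^*)\le n^{-2}$ for all $j\ge n-n^{2/3}$;

(ii) if $S\subseteq S'$ and $|S'|\le|S|+m$, then
\[
\max_J(f-g)\le\begin{cases}2wr_n&\mbox{if }S\in\TT_f,\ S'\in\TT_g,\\ Cr_n&\mbox{if }S\in\TT^*_f,\ S'\in\TT^*_g.\end{cases}
\]
For $\alpha>2$, the constants and the threshold on $n$ are uniform over $n^{1/3}\le m\le n^{2/3}$.
\end{Prop}

\begin{proof}
For $\chi\ge0$, consider the region of shape $\chi$ just below the frontier,
\[
D_f(x,\chi)=\{(x+hu,y):\ f(x+hu)-2Lh^\alpha\chi(u)<y\le f(x+hu)\}.
\]
The shapes used below have uniformly bounded heights and supports, and $x$ is within $O(h)$ of $J$. For large $n$ the region thus lies in $D_f$, and has probability at least $(\nu/n)\int\chi$. With $y=(j\nu/n)\int\chi$, it is missed by $\Sigma_j$ with probability at most $e^{-y}$. If $y>m$, Chernoff's bound gives
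\begin{equation}\label{eqchernoff}
\PP_f\big(|\Sigma_j\cap D_f(x,\chi)|\le m\big)\le e^{-I(y,m)} .
\end{equation}

Let $G$ be the set of points of $h\ZZ$ within distance $h$ of $J$. If $\max_J(f-g)\ge2Lh^\alpha s$, then for some $x\in G$ the function
\[
\psi(u)=\frac{(f-g)(x+hu)}{2Lh^\alpha}
\]
satisfies~(\ref{eqhaut}). Suppose also that $S\subseteq D_f$, $S\subseteq S'\subseteq D_g$ and $|S'|\le|S|+m$. Then
\begin{equation}\label{eqvide}
\chi\le\psi_+\ \Rightarrow\ S\cap D_f(x,\chi)=\varnothing,\qquad
\chi\le\psi_-\ \Rightarrow\ |S'\cap D_g(x,\chi)|\le m,
\end{equation}
because these regions are disjoint from $D_g$ and from $D_f$ respectively.

Under (A), let $\lambda\ge1$, and let $t>\mu$ solve $I(t,\mu)=\lambda$, with $t=\infty$ if $\mu=\infty$. Take $k$ from Lemma~\ref{lemfini}(i) with $s=w\,\omega(\lambda,t)$. Call $S\subseteq D_f$ plausible for $f$ if, for all $x\in G$ and $\chi\in\XX_k$, the region $D_f(x,\chi)$ contains a point of $S$ when $\int\chi>\lambda$, and more than $m$ points when $\int\chi>t$. Since $\XX_k$ is finite and $I$ is homogeneous, there is $\eta>0$ such that each condition fails with probability at most $e^{-(\lambda+2\eta)\Lambda}$ for large $n$. By~(\ref{eqentropie}), the total probability of failure is at most $e^{-(\lambda-1+\eta)\Lambda}$. If $S$ and $S'$ are plausible for $f$ and $g$, Lemma~\ref{lemfini}(i) and~(\ref{eqvide}) force $\max_J(f-g)<2Lh^\alpha s$. We define $\TT_f^*$ with $\lambda=2\alpha+3$, and $\TT_f$ by imposing also the conditions for $\lambda=1$.

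Under (B), put $s=ws_n$ and $\kappa'=\sqrt w\,\kappa$, and take $k$ from Lemma~\ref{lemfini}(ii). The right side of~(\ref{eqcap}) equals $w^{5/4}\Lambda$. By scaling, there is $\eta>0$, independent of $n$ and $m$, such that
\[
\chi_1(u)=\big(s-\kappa'(|u|+\eta\sqrt s)^2\big)_+\quad\mbox{satisfies}\quad m\int\chi_1\ge w\Lambda .
\]
Let $G'$ be the set of points of $\eta h\sqrt s\,\ZZ$ within distance $(k+2)h$ of $J$. Call $S\subseteq D_f$ plausible for $f$ if it meets $D_f(x',\chi_1)$ for all $x'\in G'$, and has more than $m$ points in $D_f(x,\chi)$ for all $x\in G$ and $\chi\in\XX_k$ with $\int\chi>1$. By~(\ref{eqentropie}) and~(\ref{eqchernoff}), the probability of failure is at most
\[
e^{-(w-1+o(1))\Lambda}+O(n)\,e^{-c'm},
\]
where $c'>0$ depends only on $k$. The last term is smaller than any power of $n$. A cap centred at $v$ dominates $\chi_1(\cdot-v')$ whenever $|v-v'|\le\eta\sqrt s$. Hence, for plausible $S$ and $S'$, (\ref{eqvide}) excludes both alternatives of Lemma~\ref{lemfini}(ii), and $\max_J(f-g)<2wr_n$. We define $\TT_f^*$ with $2\alpha+4$ in place of $w$, and $\TT_f$ by imposing both sets of conditions. The argument only requires $h$, $s_n$ and $(\log n)/m$ to be small, which gives the stated uniformity.
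\end{proof}

We can now prove the three theorems.

\paragraph{Proof of Theorem~\ref{th1}.}
Proposition~\ref{propinf}, with $j=n$, $j'=n+m$ and $w\uparrow1$, gives $\liminf R_{n,m}/r_n\ge1$. For the converse, let $w>1$. When $n\le|S|\le n+m$, put $\rho(S,f)=wr_n$ if $S\in\TT_f$, and $\rho(S,f)=Cr_n$ if $S\in\TT_f^*\smallsetminus\TT_f$. In all other cases put $\rho(S,f)=b$. Proposition~\ref{propsup}(ii) implies~(\ref{eqrho}). By Lemma~\ref{lemext},
\[
R_{n,m}\le wr_n+Cr_nn^{-c}+bn^{-2}=(w+o(1))\,r_n ,
\]
and we let $w\downarrow1$.\qed

\paragraph{Proof of Theorem~\ref{th2}.}
Let $j_n(u)$ be the quantile of order $u$ of $N$. Under any prior, the Bayes risk in the Poisson model is
\[
\int_0^{1/2}\big(B_{j_n(u)}+B_{j_n(u+1/2)}\big)\,du .
\]
For $0<u<1/2$, both quantiles are equivalent to $n$, and the central limit theorem gives
\[
\frac{j_n(u+1/2)-j_n(u)}{\sqrt n}\to Q(u)=\Phi^{-1}(u+\tfrac12)-\Phi^{-1}(u)>0 .
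\]
If $\alpha\le2$, Proposition~\ref{propinf} with $m=\lceil n^{1/3}\rceil$ and Fatou's lemma yield $\liminf R_n^P/\varepsilon_n\ge\omega(\infty)$. If $\alpha>2$, use the sequences $m=\lceil z\sqrt n\rceil$, with $z$ in a finite set $Y\subset\,]0,\infty[$. Since $e_{n,m}\sim z^\theta e_{n,\sqrt n}$, we obtain, with $\max\varnothing=0$,
\[
\liminf\frac{R_n^P}{e_{n,\sqrt n}}\ge2\int_0^{1/2}\max\{z^\theta:\ z\in Y,\ z<Q(u)\}\,du .
\]
The right side tends to $\Gamma$ when $Y$ increases to a dense set.

For the upper bounds, write $z=(|S|-n)/\sqrt n$, and put $\rho(S,f)=b$ when $|z|>\log n$. For $S=\Sigma_N$ this has probability $o(n^{-2})$. If $\alpha\le2$, define $\rho$ for $|z|\le\log n$ as in the preceding proof, with $m=\lceil2\sqrt n\log n\rceil$. This sequence satisfies (A) with $\mu=\infty$, and the result follows.

If $\alpha>2$, fix $w>1$ and $\delta>0$, and write $e=e_{n,\sqrt n}$. Let $\TT_f$ and $\TT_f^*$ be the intersections of the families of Proposition~\ref{propsup} over the widths $m_i=\lceil i\delta\sqrt n\rceil$, $1\le i\le1+2\delta^{-1}\log n$. The probabilities of failure are multiplied by $O(\log n)$, and $e_{n,m_i}\sim(i\delta)^\theta e$ uniformly in $i$. Let $S\subseteq S'$ have standardized sizes $z,z'\in[-\log n,\log n]$, and choose the least $i\ge1$ with $i\delta\ge z'-z$. For large $n$, we find
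\[
\max_J(f-g)\le2w^2\big((z'-z)^\theta+\delta^\theta\big)e\quad\mbox{if }S\in\TT_f,\ S'\in\TT_g,
\]
and $\max_J(f-g)\le e\log n$ if $S\in\TT_f^*$, $S'\in\TT_g^*$. For $|z|\le\log n$, put
\[
\rho(S,f)=\begin{cases}w^2(H(z)+\delta^\theta)\,e&\mbox{if }S\in\TT_f,\\ e\log n&\mbox{if }S\in\TT_f^*\smallsetminus\TT_f,\\ b&\mbox{otherwise.}\end{cases}
\]
Then (\ref{eqrho}) holds by Lemma~\ref{lemdual}. Since $H$ is Lipschitz and $(N-n)/\sqrt n$ has mean zero and variance one, the central limit theorem gives $\EE H((N-n)/\sqrt n)\to\Gamma$. Lemma~\ref{lemext} now yields $\limsup R_n^P/e\le w^2(\Gamma+\delta^\theta)$. It remains to let $w\downarrow1$ and $\delta\downarrow0$.\qed

\paragraph{Proof of Theorem~\ref{th3}.}
The constraints defining $\omega(t)$ are convex and invariant under reflection, so $\psi$ may be taken even. Then
\[
\psi(u)\ge\psi(0)-c_\alpha|u|^\alpha .
\]
This is immediate for $\alpha\le1$. For $1<\alpha\le2$, it follows from $2|\psi'(u)|=|\psi'(u)-\psi'(-u)|\le|2u|^\beta$. The right side has seminorm $1$, by subadditivity and concavity of $u\mapsto u^\beta$. Hence $\omega(\infty)$ is the solution $s$ of
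\[
1=\int(s-c_\alpha|u|^\alpha)_+\,du=\frac{2\alpha}{\alpha+1}\,s^{1+1/\alpha}c_\alpha^{-1/\alpha},
\]
which is the announced value. For $\alpha\le1$, taking the positive part does not increase the seminorm, so $\omega(1)=\omega(\infty)$.

Let $1<\alpha\le2$. Since $\omega(1)$ is attained, it equals $\omega(\infty)$ if and only if some even $\psi$ satisfies
\[
[\psi]\le1,\qquad\psi_+(u)=(\omega(\infty)-c_\alpha|u|^\alpha)_+,\qquad\int\psi_-\le\int\psi_+ .
\]
The dilations $\psi\mapsto d^{-\alpha}\psi(d\,\cdot)$ preserve the seminorm and the ratio of the two integrals. We may thus normalize to $\psi_+(u)=c_\alpha(1-|u|^\alpha)_+$. With $\tau=2^{\beta-1}$, this gives
\[
\psi(1)=0,\qquad\psi'(1)=-\tau,\qquad\int_0^\infty\psi_+=\frac{\tau}{\alpha+1}.
\]

Any such $\psi$ satisfies $\psi(1+v)\le-\tau v+v^\alpha/\alpha$ for $v\ge0$. Integrating up to the zero $v_0=2(\alpha/2)^{1/\beta}$ of this bound, we get
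\[
\frac{\int\psi_-}{\int\psi_+}\ge\frac{\beta v_0^2}{2}=2\beta\Big(\frac\alpha2\Big)^{2/\beta}.
\]
For $7/4\le\alpha\le2$ this is at least $\frac32(7/8)^{8/3}>1$, so $\omega(1)<\omega(\infty)$.

For $1<\alpha\le3/2$, put $\lambda=(4\tau/3)^{1/\beta}=2(2/3)^{1/\beta}$. On $[1,\infty[$, let $\psi'$ interpolate linearly the values $-\tau$, $\tau/3$, $0$ at the points $1$, $1+\lambda$, $1+3\lambda$, and vanish afterwards. Its integral over $[1,\infty[$ is zero and it changes sign once, so $\psi\le0$ there and $\psi$ has compact support.

To check the seminorm, let $q_0$, $q_1$, $q_2$ be the restrictions of $\psi'$ to $[-1,1]$, $[1,1+\lambda]$, $[1+\lambda,1+3\lambda]$, each extended continuously to $\RR$ by constants. By the choice of $\lambda$, all three have $\beta$-H\"older constant at most $1$. With $q=\min(q_1,q_2)$, we have
\[
\psi'(u)=\min\big\{\max(q_0(u),q(u)),\,-q(-u)\big\},
\]
and maxima and minima preserve this bound. Hence $[\psi]\le1$. An integration by parts gives $\int_0^\infty\psi_-=\int_0^{3\lambda}v\,\psi'(1+v)\,dv=\tau\lambda^2/2$, so that
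\[
\frac{\int\psi_-}{\int\psi_+}=2(\alpha+1)\Big(\frac23\Big)^{2/\beta}\le\frac{80}{81}.
\]
Therefore $\omega(1)=\omega(\infty)$.\qed

\end{document}
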